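# Selection Limits for the Breeder Genetic Algorithm without Mutation

Claude

*Autonomous unpublished manuscript*

## A Critical Truncation Threshold for Extended Recombination

**Abstract**

The extended recombination operators of the Breeder Genetic Algorithm (BGA) mix two parents with weights drawn uniformly from $[-d,1+d]$. For $0<d\le 1/4$ they reduce the variance of the population. We ask how far such a population climbs a linear fitness function when the best fraction $T$ is selected and mutation is switched off. For line recombination in an infinite population, started from a density with finite moments, the answer changes at

$$T^*=\frac{2e\ln(1+d)}{1+2d}.$$

Above $T^*$ the total response to selection is finite. Below $T^*$ it grows exponentially, and we determine the exact rate. The standard value $d=1/4$ gives $T^*\approx0.809$. The lower bound on the rate also holds for intermediate recombination in every dimension and, up to an arbitrarily small loss, for sufficiently large finite populations that keep their best individual. For $T<T^*$, a sufficiently large population using intermediate recombination almost surely does not converge to a point where all partial derivatives of a $C^1$ fitness function are nonzero.

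## 1 Introduction

Mühlenbein and Schlierkamp-Voosen (1993) equipped the BGA with three recombination operators. Their theory covers discrete recombination, which creates no new alleles and therefore has a selection limit. The other two operators, extended intermediate and extended line recombination, can place an offspring beyond its parents by a quarter of their distance. These operators were left outside the theory.

Later analyses of this kind of operator, also called blend crossover (Eshelman & Schaffer, 1993), follow the mean and the variance (Nomura & Shimohara, 2001), (Beyer & Deb, 2001). Without selection the variance is multiplied by $\frac23(1+d+d^2)$ in each generation. It is preserved for $d\approx0.366$, and the factor for the BGA is $7/8$. Truncating a normal distribution reduces the variance further. The usual normal approximation therefore predicts that the population stops after a finite distance, for every $T$. This does happen for algorithms that refit a normal distribution in each generation (Grahl, Minner & Rothlauf, 2005).

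The positive results known to us rely on additional noise. Examples are evolution strategies with step size adaptation (Hansen, 2006), (Touré, Auger & Hansen, 2021) and genetic algorithms with mutation (Borghi & Pareschi, 2023). Brandenberger, Doron-Arad and Mossel (2026) obtain exponential growth under an optimal policy when fixed recombination weights sum to more than one. The weights of the BGA sum to exactly one.

This paper deals with two questions.

- Do extended recombination and truncation selection, acting alone, have a selection limit?
- If not, how fast does the response grow?

The normal approximation turns out to be wrong for $d=1/4$ in the whole range $10\%\le T\le50\%$ used by breeders. In the long run, stronger selection makes a large population spread faster.

The reason lies in the upper tail. An individual far ahead of the others takes part in $2/T$ matings on average. Each offspring inherits its lead multiplied by a random weight. On a logarithmic scale this is a branching random walk, whose speed is classical (Biggins, 1976). The link between random linear mixing, power tails and such speeds is known in kinetic theory for models without selection (ben-Avraham, Ben-Naim, Lindenberg & Rosas, 2003), (Bassetti & Ladelli, 2012). Finite populations of one-parent branching random walks under truncation are treated in (Brunet & Derrida, 1997) and (Bérard & Gouéré, 2010).

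These results do not settle our questions, for three reasons. The bulk of the population could be faster than the tail, as happens in part of the kinetic phase diagram. A bounded initial population has no individuals far ahead. Finally, a better parent can produce a worse offspring, so the usual monotone couplings are not available.

The paper is arranged as follows. Section 2 defines the model. Section 3 bounds the response from above by a moment inequality. Section 4 shows that the population spreads, uniformly in its initial state. Section 5 combines the two bounds. Finite populations and nonlinear functions are treated in section 6.

## 2 A formal description of the model

A continuous function $f$ is maximized on $\mathbb R^n$. We fix $0<d\le1/4$ and $0<T<1$. The norm is the maximum norm, $B(c,L)$ is the open ball, and $x_\pm=\max(\pm x,0)$.

### 2.1 Recombination

Let $\alpha$ be uniform on $[-d,1+d]$. Then $\beta=1-\alpha$ has the same law. Parents $x,y$ produce the offspring $Z$ with

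$$Z_i=\alpha_ix_i+(1-\alpha_i)y_i .$$

In **intermediate recombination** the $\alpha_i$ are independent copies of $\alpha$. In **line recombination** they all equal a single copy. We write $\Gamma(P)$ for the law of $Z$ when the parents are drawn from $P\otimes P$.

### 2.2 Selection

A law $P$ is a *truncation* of a law $W$ if $W=TP+(1-T)P^-$ for some law $P^-$ such that $f(x)\ge f(y)$ for all $x\in\operatorname{supp}P$ and $y\in\operatorname{supp}P^-$. Thus $TP\le W$, with equality on $\{f>f(x)\}$ for every $x\in\operatorname{supp}P$.

In the **infinite population**, the parents $P_t$ are a truncation of the population $W_t$, and $W_{t+1}=\Gamma(P_t)$. We assume that $W_0$ has a density and finite moments of all orders.

In the **finite population**, $N$ individuals are first sampled independently from $W_0$. In each generation the best $\mu=TN$ become parents, where $\mu$ is an integer and ties are broken at random. They produce $N$ offspring independently, each from a uniformly chosen ordered pair of different parents. With *elitism*, which the original BGA uses, the last offspring is replaced by the best parent.

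### 2.3 Linear functions

By a linear function we mean $f(x)=\sum c_ix_i$ with all $c_i\ne0$. Recombination commutes with rescaling the variables, so we may take

$$f(x)=\ell(x):=x_1+\dots+x_n.$$

Under line recombination the fitness values follow the model with $n=1$, where the two operators coincide.

Let $M(t)$ be the mean fitness of the population and $M(t)+S(t)$ that of the parents. In the infinite population the response equals the selection differential:

$$M(t+1)-M(t)=S(t).$$

### 2.4 The constants

Put

$$A_p=E\alpha_+^p=\frac{(1+d)^{p+1}}{(p+1)(1+2d)},\qquad \theta=\frac d{1+d},\qquad p_*=\frac1{\ln(1+d)}-1 .$$

The minimum of $2A_p$ is $T^*$, attained at $p_*$. The value $T^*$ increases with $d$. For $d\le1/4$ we have $p_*>3.48$, $T^*<0.8088$ and $\theta\le0.2$.

For $T\le T^*$ define $u\in(0,1)$ and $\rho$ by

$$u\,e^{1-u}=\frac{T(1+2d)}{2(1+d)},\qquad \rho=(1+d)e^{-u}. \tag{1}$$

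At $T=T^*$ we get $u=\ln(1+d)$ and $\rho=1$. For $T<T^*$ we get $1<\rho<1+d$. Substitution gives

$$\frac{2A_p}{T}=\rho^p\qquad\text{for } p=\frac1u-1\ge p_*. \tag{2}$$

## 3 The upper moment of the fitness

In this section $n=1$ and $f(x)=x$. For a law $W$ with mean $M$ we replace the variance by

$$H_p(W)=\int(x-M)_+^p\,dW(x).$$

The contribution of a distant individual to this moment is multiplied by $2A_p$ under recombination. Matings between comparable individuals add cross terms. The next lemma shows that the selection differential compensates for them completely.

**Lemma 1** *Let $X,Y\ge-1$ be independent and identically distributed, with mean $0$ and finite $p$-th moment. Then*

$$E(\alpha X+\beta Y)_+^p\le2A_p\,E(X+s)_+^p \tag{3}$$

*in each of the following cases:*

- (A) $p\ge p_*$, $s\ge\theta$ *and* $s\ge0.93(1-T^*)$;
- (B) $p_*\le p\le4$, $T^*\ge0.8$ *and* $0.186\le s\le\theta$;
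- (C) $d=1/4$, $p=3$ *and* $s\ge1/8$.

**Proof:** The function $h(x,y)=E(\alpha x+\beta y)_+^p$ is symmetric, convex and homogeneous. We show for $x\ge y\ge-1$ that

$$\frac{h(x,y)}{A_p}\le(x+s)_+^p+(y+s)_+^p+\lambda\,(x_+^{p-1}y+y_+^{p-1}x)+\nu xy . \tag{4}$$

The terms with $\lambda$ and $\nu$ have expectation zero, so (3) follows. We take $\lambda=2(1-T^*)/T^*$ in cases (A) and (B), and $\lambda=0.2304$ in case (C). We take $\nu=0$, $0.001$ and $0.012$ respectively.

*Step 1: $y\ge0$.* By homogeneity it suffices to prove

$$h(1,y)\le A_p\big(1+y^p+\lambda(y+y^{p-1})\big),\qquad0\le y\le1. \tag{5}$$

Note that $E\alpha\beta^2=E\alpha^2\beta=\frac12E\alpha\beta>0$. Jensen's inequality with weight $\beta^2$ gives

$$\frac{\partial_y^2h(1,y)}{p(p-1)}=E\big[\beta^2(y+\alpha(1-y))_+^{p-2}\big]\ge E\beta^2\,y^{p-2}\ge\frac{T^*}2y^{p-2}.$$

Hence $h(1,y)-\frac12T^*y^p$ is convex on $[0,1]$. Its end values are $A_p$ and $1-T^*/2$. Since $A_p\ge T^*/2$, we obtain $h(1,y)\le A_p(1+y^p)+(1-T^*)y$. This gives (5) in cases (A) and (B).

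In case (C) use $z_+^3=z^3+z_-^3$ and $(\alpha+\beta y)_-\le\alpha_-$. Expanding the cube gives (5) with $\lambda=3E\alpha^2\beta/A_3=\frac3{32}\cdot\frac{1536}{625}=0.2304$.

*Step 2: $y\le0$.* Drop $(y+s)_+^p$ from (4). The right side becomes affine in $y$, and the left side is convex. So only $y=\min(x,0)$ and $y=-1$ need to be checked. The first value is immediate. The second is trivial for $x\le-\theta$, where $h(x,-1)=0$. For $w=x+\theta>0$, integration gives $h(x,-1)=A_pw^{p+1}/(x+1)$. It remains to show

$$\frac{w^{p+1}}{x+1}+\lambda x_+^{p-1}+\nu x\le(x+s)_+^p . \tag{6}$$

We will use the identity $w^{p+1}/(x+1)=w^p-(1-\theta)w^p/(x+1)$.

*Case (A).* For $x\le0$, (6) follows from $s\ge\theta$. Let $x>0$. Since $p_*\theta\le1$,

$$w^p\ge x^{p-1}(x+p_*\theta)\ge p_*\theta\,x^{p-1}(x+1),\qquad (x+s)^p-w^p\ge p_*(s-\theta)x^{p-1}.$$

Thus (6) holds if $\lambda/p_*+\theta^2\le s$. We have $p_*T^*/2=e(1-\ln(1+d))/(1+2d)>1.4$ and $\theta^2\le0.21(1-T^*)$. Hence $\lambda/p_*+\theta^2\le0.93(1-T^*)\le s$.

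*Case (B).* Here $\lambda\le0.5$, and $(x+s)_+^p\ge w^p-0.056\,w^{p-1}$ by convexity. It suffices to show

$$0.056+0.5\Big(\frac{x_+}w\Big)^{p-1}+\frac{\nu x}{w^{p-1}}\le\frac{0.8\,w}{x+1}.$$

This is clear if $x\le0$ and $w\ge0.07$. If $w<0.07$, then $x<-0.116$ and $w^{p-1}<0.0014$, so the left side is negative.

If $x>0$, put $v=x/w\in(0,1)$. As $w\ge0.186$, the left side is at most $0.085+0.5v^2$. The right side equals $0.8\,\theta/(1-(1-\theta)v)$, which is at least $0.1488/(1-0.814v)$. The cubic $(0.085+0.5v^2)(1-0.814v)$ attains its maximum on $[0,1]$ at $v=0.742\ldots$, and this maximum is below $0.143$.

*Case (C).* We may take $s=1/8$. For $x\le-1/8$ the left side of (6) is at most $0.075^4/0.8-\nu/8<0$. For $x\ge-1/8$, multiplying by $x+1$ turns (6) into

$$0.575x^3+0.169875x^2+0.004828125x+0.000353125-0.2304\,x_+^2(x+1)\ge0 .$$

On $[-1/8,0]$ this expression is at least $0.098x^2+0.0049x+0.00035$. For $x\ge0$ it is at least $x(0.34x^2-0.061x+0.0048)$. Both quadratics have negative discriminant. ∎

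**Theorem 1** *Let $P$ be a truncation of a law $W$ on the line with finite moments. Then*

$$H_p(\Gamma(P))\le\varphi\,H_p(W). \tag{7}$$

*For $T\le T^*$ this holds with $p=1/u-1$ and $\varphi=\rho^p$. For $T^*<T\le7/8$ it holds with some $p\ge3$ and $\varphi<1$ depending only on $d$ and $T$.*

**Proof:** Let $W$ have mean $M$ and $P$ have mean $M+S$. If $S=0$, then $W$ is a point mass. Otherwise put $s=1-T$ and $a=S/s$. The discarded individuals have mean $M+S-a$, and no parent lies below this value. Hence a parent can be written as $M+a(X+s)$ with $X\ge-1$ and $EX=0$. Whenever (3) applies,

$$H_p(\Gamma(P))\le2A_p\int(x-M)_+^p\,dP\le\frac{2A_p}T\,H_p(W).$$

Let $T\le T^*$ and $p=1/u-1$. If $s\ge\theta$, case (A) applies. Otherwise $T>0.8$ and $\theta>s>0.19$. Then $ue^{1-u}=T(1+\theta)/2>0.2\,e^{0.8}$, so $p<4$ and case (B) applies. Now use (2).

For $T>T^*$ we may increase $d$. Indeed, $h(x,y)$ is the average of a convex function over an interval with fixed center, and this average grows with the interval.

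If $T\le0.814$, choose $d'\in[d,1/4]$ such that $T^*(d')<T$ and $s\ge0.93(1-T^*(d'))$, and such that $T^*(d')\ge0.8$ if $T>0.8$. This is possible by continuity when $T\le T^*(1/4)$, and $d'=1/4$ works otherwise. Take $p=p_*(d')$. If $s\ge\theta(d')$, case (A) applies. If not, then $T>0.8$ and $\ln(1+d')>-\ln0.814>0.2$, so case (B) applies. In both cases $\varphi=T^*(d')/T<1$.

If $0.814<T\le7/8$, use $d'=1/4$ and case (C). Here $2A_3=625/768<0.814$. ∎

## 4 The spread of the population

In this section $n$ is arbitrary and intermediate recombination is used. Line recombination is covered by $n=1$. We measure concentration by

$$Q(P,L)=\sup_cP(B(c,L)).$$

With a view to section 6 we allow small errors. An **$\varepsilon$-run** of length $k$ consists of a function $f$ and laws $P_0,\dots,P_k$ with two properties:

- $f-\ell$ is $\varepsilon$-Lipschitz;
- each $P_{t+1}$ is a truncation, for $f$, of a law that differs from $\Gamma(P_t)$ by at most $\varepsilon$ on every box and on every set $\{f>h\}$.

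The class of $\varepsilon$-runs is invariant under translations and dilations. An *exact run* is a $0$-run of infinite length.

**Lemma 2** *Let $Z$ be the offspring of $x$ and $y$, and let $f-\ell$ be $\varepsilon$-Lipschitz with $\varepsilon\le1$.*

1. *If $\max(\|x-c\|,\|y-c\|)\ge L$, then $\Pr(\|Z-c\|<\kappa L)\le4\kappa$ for all $\kappa>0$.*
2. *With probability at least $(d/3)^n$ we have $f(Z)\ge\max(f(x),f(y))+(1-\varepsilon)\frac d2\|x-y\|$.*
3. *With probability at least $\frac12-2\varepsilon$ we have $f(Z)\ge\frac12(f(x)+f(y))$. For $x\ne y$ the density of $\ell(Z)$ is at most $1/\|x-y\|$.*

**Proof:** For 1, assume $\kappa\le1/2$ and $|x_i-c_i|\ge L$. The variable $Z_i$ is uniform on an interval containing $x_i$. If this interval comes within $\kappa L$ of $c_i$, its length is at least $L/2$.

For 2, use the event that $Z_i\ge\max(x_i,y_i)+\frac d2|x_i-y_i|$ for all $i$, together with $\ell(z)\ge\|z\|$ for $z\ge0$.

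For 3, $\ell(Z)$ is symmetric about $\frac12(\ell(x)+\ell(y))$. One of its independent summands is uniform on an interval of length at least $\|x-y\|$. Replacing $\ell$ by $f$ changes the difference from the midparent value by at most $2\varepsilon\|x-y\|$. ∎

By part 1, every measure $\pi$ of mass at most one satisfies

$$\Gamma(\pi)(B(c,\kappa L))\le\pi(B(c,L))^2+4\kappa. \tag{8}$$

### Clusters dissolve

**Lemma 3** *For $\delta,\eta>0$ there is $k_0$ with the following property. For each $k\ge k_0$ there are $c,\varepsilon>0$ such that every $\varepsilon$-run of length $k$ with $Q(P_0,L)\le1-\delta$ has $Q(P_k,cL)\le\eta$.*

**Proof:** Assume $L=1$ and $\eta<T$. Fix $k$, and suppose that the claim fails with $\varepsilon=\kappa$ and $c=\kappa^{k+1}$ for arbitrarily small $\kappa$. Error terms refer to $\kappa\to0$. Move the center of the offending ball to $0$ and assume $f(0)=0$.

Put $w_t=P_t(B(0,\kappa^{t+1}))$. Then $w_k>\eta$, and (8) gives $Tw_{t+1}\le w_t^2+5\kappa$. Going backwards,

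$$w_t\ge Tb_t-o(1),\qquad\text{where } b_t=(\eta/T)^{2^{t-k}}\le1\text{ and }\prod_{t<k}b_t\ge\eta .$$

So every generation contains parents of fitness $o(1)$. Consequently all offspring in generation $t$ with $f>d\,3^{-t}$ are selected. Put $v_t=P_t(f>d\,3^{-t})$.

In generation $0$ there is mass at least $\delta$ outside $B(0,1)$ and mass at least $\eta-o(1)$ in $B(0,\kappa)$. Lemma 2.2 gives $v_1\ge v-o(1)$ with $v=\delta\eta(d/3)^n$.

For $t\ge1$, consider matings in which one parent is counted by $v_t$ and the other by $v_t$ or $w_t$. They have probability $2v_tw_t+v_t^2$, and their midparent fitness exceeds $d\,3^{-t-1}$. Lemma 2.3 gives

$$v_{t+1}\ge b_tv_t+\tfrac12v_t^2-o(1).$$

It follows that $v_t\ge\eta v-o(1)$ for $1\le t\le k$, and then that $v_k\ge\frac12(k-1)\eta^3v^2-o(1)$. This is impossible once $k>1+2\eta^{-3}v^{-2}$. ∎

### Some individuals get far ahead

Call an exact run **$r$-slow** if $P_0$ is not a point mass and the variables $X_t/r^t$, with $X_t\sim P_t$, form a tight family.

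**Lemma 4** *Let $1<r<1+d$. In an $r$-slow run there are a coordinate $i$ and points $x^t\in\operatorname{supp}P_t$ such that $x_i^t/r^t\to\infty$, while $x^t_j/r^t$ stays bounded for $j\ne i$.*

**Proof:** We first find a coordinate without large atoms. Choose a maximal set $J$ of coordinates, possibly empty, such that for some vector $a$ we have $P_t(x_J=a)\ge T$ for all $t$. By Lemma 3 there is a coordinate $i\notin J$. Let $\pi_t$ be the restriction of $P_t$ to $\{x_J=a\}$. Almost surely an offspring lies in this set only if both parents do. Therefore $T\pi_{t+1}\le\Gamma(\pi_t)$.

For the same reason the atoms $w_t(b)=\pi_t(x_i=b)$ satisfy $w_{t+1}(b)/T\le(w_t(b)/T)^2$. By maximality of $J$, each atom drops below $T$ at some time, and then tends to $0$. Only finitely many start above $T/2$, so $\sup_bw_t(b)\to0$.

Put $q_t(L)=\sup_b\pi_t(|x_i-b|<L)$. Then $q_{t_1}(L_1)\le T/2$ for some $t_1$ and $L_1>0$. By (8) in one dimension,

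$$Tq_{t+1}(\kappa L)\le q_t(L)^2+4\kappa.$$

With $\kappa_0=T^2/16$ we get $q_t(L_1\kappa_0^t)\le T/2$ for all $t\ge t_1$. A bounded number of further steps with a small $\kappa$ reduces $T/2$ to any given $\eta>0$. Hence there are $c_\eta>0$ and $t_\eta$ with

$$q_t(c_\eta\kappa_0^t)\le\eta\qquad(t\ge t_\eta). \tag{9}$$

Next we measure how far the support extends ahead of an individual. For $x\in\operatorname{supp}P_t$ let

$$\gamma_t(x)=\sup\{g\ge0:\ x+ge_i\in\operatorname{supp}P_t\}.$$

Let $z\in\operatorname{supp}P_{t+1}$ be an offspring of $x,y\in\operatorname{supp}P_t$, where $x_i\ge y_i$. Replace $x$ by a support point $x+ge_i$ and replace $\alpha_i$ by $1+d$. The new offspring lies in $\operatorname{supp}\Gamma(P_t)$ and differs from $z$ only in coordinate $i$. It either equals $z$ or is strictly fitter, so it lies in $\operatorname{supp}P_{t+1}$. Therefore

$$\gamma_{t+1}(z)\ge(1+d)\gamma_t(x)+(1+d-\alpha_i)(x_i-y_i).$$

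The last term can be at most $g$ only if $x_i-y_i<\sqrt g$ or $1+d-\alpha_i\le\sqrt g$. So $G_t(g)=\pi_t(\gamma_t\le g)$ satisfies

$$G_{t+1}(g)\le\frac2T\,G_t\Big(\frac g{1+d}\Big)\min\big(1,\ q_t(\sqrt g)+\sqrt g\big).$$

Fix $r_1\in(r,1+d)$ and put $g_s=r_1^t(1+d)^{s+1-t}$. Iteration gives

$$G_t(r_1^t)\le(2/T)^t\prod_{s<t}\min\big(1,\ q_s(\sqrt{g_s})+\sqrt{g_s}\big).$$

There is $\omega\in(0,1)$, independent of $\eta$, such that $\max_{s\le\omega t}\sqrt{g_s}/\kappa_0^s\to0$ as $t\to\infty$. By (9), for large $t$ all factors with $t_\eta\le s\le\omega t$ are at most $2\eta$. Choosing $(2\eta)^\omega<T/2$ gives $G_t(r_1^t)\to0$.

The mass of $\pi_t$ is at least $T$. By tightness there is thus, for large $t$, a support point $x$ with $\|x\|=O(r^t)$ and $\gamma_t(x)>r_1^t$. ∎

### Individuals far ahead multiply

**Lemma 5** *If $T<T^*$ and $1<r<\rho$, then no exact run is $r$-slow.*

**Proof:** Suppose that one is, and let $i=1$ in Lemma 4. By (1) we can choose $u'$ with $u<u'<\ln((1+d)/r)<1$.

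Given $\alpha>0$, the variable $\ln((1+d)/\alpha)$ is standard exponential. Hence $k$ independent weights are all positive, with product at least $((1+d)e^{-u'})^k$, with probability at least

$$\Big(\frac{1+d}{1+2d}\Big)^ke^{-ku'}\frac{(ku')^k}{k!}.$$

By (1) and Stirling's formula, this number times $(2/T)^k$ is of order $k^{-1/2}\big(u'e^{1-u'}/(ue^{1-u})\big)^k$, which tends to infinity. Moreover $(1+d)e^{-u'}>r$ and $E|\alpha|<1$.

We can therefore fix $k$ and $a_0,\delta\in(0,1)$ such that the event

$$\mathcal E=\Big\{\min_s\alpha_1^{(s)}\ge a_0,\quad\prod_s\alpha_1^{(s)}\ge2r^k,\quad\prod_s|\alpha_j^{(s)}|\le1\text{ for }j>1\Big\},$$

defined for $k$ independent weight vectors, satisfies $(2(1-\delta)/T)^k\Pr(\mathcal E)\ge2$.

From now on divide the positions in generation $t$ by $r^t$. By tightness there is $L$ such that every $P_t$ gives mass at least $1-\delta$ to $B(0,L)$. Points with $\ell>nL$ lie outside this ball and are always selected. Let

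$$\Omega=\{\xi:\ \xi_1>K,\ |\xi_j|<\zeta\xi_1\text{ for }j>1\}.$$

Follow a line of descent from $\xi\in\Omega$ for $k$ generations, with all partners in $B(0,L)$ and with weights in $\mathcal E$. After $m\le k$ generations, coordinate $j$ equals

$$\xi_j\,r^{-m}\prod_{s\le m}\alpha_j^{(s)}+O(1),$$

where the error bound does not depend on $\xi$, $K$ or $\zeta$. Choose first $\zeta$ small and then $K$ large. Then every member of the line has $\ell>nL$. The last member has first coordinate above $\frac32\xi_1$ and all others below $\frac32\zeta\xi_1$ in absolute value. So it lies in $\Omega$.

In each generation the two orders of the parents contribute a factor $2$ to the mass of such lines. The choice of the partner contributes at least $1-\delta$, and selection contributes $1/T$. Hence $P_{t+k}(\Omega)\ge2P_t(\Omega)$ for all $t$. The set $\Omega$ is open, so $P_t(\Omega)>0$ for large $t$ by Lemma 4. This contradicts $P_t(\Omega)\le1$. ∎

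### A uniform rate

**Theorem 2** *Let $T<T^*$, $1<r<\rho$ and $\eta>0$. There is $t_0$ such that for each $t\ge t_0$ and some $\varepsilon_t>0$, every $\varepsilon_t$-run of length $t$ satisfies*

$$Q(P_0,L)\le\tfrac12\quad\Longrightarrow\quad Q(P_t,r^tL)\le\eta .$$

**Proof:** Take $L=1$ and $r_1\in(r,\rho)$. We claim that for some $K$, every $(1/K)$-run of length $K$ with $Q(P_0,1)\le\frac12$ has $Q(P_k,r_1^k)\le\frac12$ for some $1\le k\le K$.

If not, take a counterexample for every $K$. Apply Lemma 3 in contrapositive form, starting from generation $k$. For each $\delta>0$ it gives a constant $C_\delta$, independent of $k$, such that

$$Q(P_k,C_\delta r_1^k)>1-\delta \tag{10}$$

for every fixed $k\ge0$ and all large $K$. After translation, the initial laws of the counterexamples are therefore tight.

Suppose that the laws $P_k$ converge weakly along a subsequence. Then the next populations converge to $\Gamma$ of the limit, and their selected and discarded parts are tight. Along a further subsequence both parts converge. The limit is a truncation for $\ell$, because support points of a limit are limits of support points and $f-f(0)\to\ell$ locally uniformly. A diagonal argument gives an exact run with $Q(P_0,1)\le\frac12$. By (10), each of its laws $P_k$ gives mass at least $1-\delta$ to some ball of radius $2C_\delta r_1^k$.

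Let $B_k$ be this ball for $\delta=T/8$. The concentric ball of twice the radius has mass at least $1-T/4$ under $\Gamma(P_k)$, hence at least $3/4$ under $P_{k+1}$. So it meets $B_{k+1}$. It follows that the center of $B_k$ is $O(r_1^k)$. The balls for smaller $\delta$ meet $B_k$, so the run is $r_1$-slow. This contradicts Lemma 5 and proves the claim.

Now take $k_0$ from Lemma 3 for $\delta=\frac12$ and the given $\eta$. For large $t$, repeated use of the claim gives a generation $t'$ with $k_0\le t-t'<k_0+K$ and $Q(P_{t'},r_1^{t'})\le\frac12$. Lemma 3 gives $Q(P_t,cr_1^{t'})\le\eta$, where $c>0$ does not depend on $t$. For large $t$ we have $cr_1^{t'}\ge r^t$. ∎

## 5 The response to selection

**Theorem 3** *Consider the infinite population on a linear function in any dimension.*

1. *If $T<T^*$, line recombination gives*
$$\lim_{t\to\infty}S(t)^{1/t}=\lim_{t\to\infty}(M(t)-M(0))^{1/t}=\rho>1.$$
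*For intermediate recombination both lower limits are at least $\rho$.*
2. *If $T>T^*$ and line recombination is used, then $S(t)$ decays exponentially and the total response is finite. For intermediate recombination this holds if $T>\frac23(1+d+d^2)$.*

**Proof:** Let $T<T^*$ and $1<r<\rho$. Since $P_0$ has a density, $Q(P_0,L)\le\frac12$ for some $L>0$. Theorem 2, used with a slightly larger rate, gives $Q(P_t,r^t)\to0$.

By Lemma 2.3, every fitness interval of length $Tr^t/4$ then has mass at most $T/4+o(1)$ under $W_{t+1}$. So for large $t$ at least half of the new parents exceed the truncation point by $Tr^t/4$. The selection differential is $1-T$ times the difference between the selected and the discarded mean. Hence $S(t+1)\ge T(1-T)r^t/8$. This proves the lower bounds.

For line recombination Jensen's inequality gives $S(t)^p\le H_p(W_t)/T$. Theorem 1 now gives the upper bound in part 1, and part 2 for $T\le7/8$.

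Finally, selection multiplies the variance of each variable by at most $1/T$. Recombination multiplies it by $E(\alpha^2+\beta^2)=\frac23(1+d+d^2)\le7/8$. This covers the remaining cases, since $TS(t)^2$ is at most the variance of the fitness. ∎

Table 1 compares the theorem with the normal approximation. The latter multiplies the response by $\sqrt{\frac78v(T)}$ in each generation, where $v(T)$ is the variance of the upper fraction $T$ of a standard normal distribution.

| $T$ | 80 % | 50 % | 40 % | 20 % | 10 % |
|---|---|---|---|---|---|
| normal approximation | 0.71 | 0.56 | 0.52 | 0.44 | 0.38 |
| exact rate $\rho$ | 1.003 | 1.103 | 1.134 | 1.194 | 1.222 |

Table 1: Asymptotic growth rate of the response, line recombination, $d=1/4$

The two rows lie on opposite sides of $1$. They also move in opposite directions as selection gets stronger.

**Remark:** For line recombination at $T=T^*$, Theorem 1 shows that $S(t)$ is bounded. We do not determine whether the total response is finite at this single value.

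## 6 Finite populations

A law of large numbers covers only a fixed number of generations. In an infinite run, a finite population meets arbitrarily unlucky generations. We control these by a negative moment of the distances between parents. Let $P_t$ be the uniform law on the $\mu$ parents and $D_t$ their diameter.

**Lemma 6** *Let $T<T^*$ and $1<r<\rho$, and use intermediate recombination with or without elitism. There are $\varepsilon>0$ and $N_0$, depending only on $n,d,T,r$, with the following property. If $N\ge N_0$, $f-\ell$ is $\varepsilon$-Lipschitz and the initial parents are distinct, then almost surely $D_t\ge r^t$ for all large $t$.*

**Proof:** Let $U_t$ be the average of $\|x-y\|^{-1/4}$ over pairs of different parents. Write $E_t$ for expectation given generation $t$. Constants $C$ depend only on $T$. We first show that, for every $L>0$,

$$E_tU_{t+1}\le C\Big(L^{-1/4}+\big(Q(P_t,L)+\tfrac1N\big)U_t\Big),\qquad E_tU_{t+1}^2\le CU_t^2. \tag{11}$$

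Up to a factor $2/T^2$ we may average over all pairs of the new population. For $s\in\{\frac14,\frac12\}$ and fixed $x,y,c$, Lemma 2.1 gives

$$E\|Z-c\|^{-s}\le C\min(\|x-y\|^{-s},\|x-c\|^{-s}).$$

Two offspring $Z,Z'$ with parents $x,y$ and $x',y'$ therefore satisfy

$$E\|Z-Z'\|^{-s}\le C\min(\|x-y\|^{-s},\|x'-y'\|^{-s},\|x-x'\|^{-s}).$$

The two matings are chosen independently. For $s=\frac14$, use the third term if $\|x-x'\|\ge L$, and the first term otherwise. Given $x,y$, the second case has probability at most $Q(P_t,L)$. For $s=\frac12$, bound the minimum by $\|x-y\|^{-1/4}\|x'-y'\|^{-1/4}$, whose mean is $U_t^2$. This proves both bounds for pairs of offspring.

Pairs containing the elite individual have total weight $2/N$. For such a pair, the distance to the power $-\frac14$ has mean at most $CU_t$ and second moment at most $CN^2U_t^2$. With Minkowski's inequality, (11) follows.

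Now scale so that $U_0=1$. If more than half of the parents lie in a ball of radius $L$, then so do at least a quarter of the pairs. Hence $Q(P_0,L_0)\le\frac12$ for $L_0=2^{-10}$.

Choose $r<r_1<r_2<\rho$, and $\eta$ with $C\eta\le\frac12r_2^{-1/4}$. Take $t_0$ from Theorem 2 for $r_2$ and $\eta$. For a fixed $k>t_0$ let $\varepsilon=\min_{t_0\le t\le k}\varepsilon_t$.

Given $P_t$, the offspring are independent, and their law is within $1/\mu$ of $\Gamma(P_t)$ in total variation. Elitism changes one point. The boxes and the nested sets $\{f>h\}$ form a class whose VC dimension is bounded in terms of $n$. On such a class, empirical frequencies converge in probability uniformly over the sets and over the underlying laws (Vapnik & Chervonenkis, 1971). So the first $k$ generations form an $\varepsilon$-run with probability $1-o(1)$ as $N\to\infty$. This is uniform in $f$ and in the initial parents.

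On this event $Q(P_t,L_0r_2^t)\le\eta$ for $t_0\le t\le k$. Its complement contributes $o(1)$ to $EU_t$, by the second bound in (11) and the Cauchy–Schwarz inequality. Therefore

$$EU_{t+1}\le CL_0^{-1/4}r_2^{-t/4}+\tfrac12r_2^{-1/4}EU_t+o(1)\qquad(t_0\le t<k).$$

Since $EU_{t_0}\le C^{t_0/2}$, we get $EU_k\le C_1r_2^{-k/4}+o(1)$ with $C_1$ independent of $k$. Choose first $k$ and then $N_0$ such that $EU_k\le r_1^{-k/4}$.

By scaling, $E_tU_{t+k}\le r_1^{-k/4}U_t$ holds from every state with distinct parents. With (11) this gives $EU_t=O(r_1^{-t/4})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $D_t^{-1/4}\le U_t\le r^{-t/4}$ for all large $t$. ∎

Let $F_t$ be the best fitness found up to generation $t$.

**Theorem 4** *Consider a linear function. Each of the following statements holds almost surely, provided that $N$ is large enough in terms of $n,d,T$ and $r$.*

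1. *Let $T<T^*$ and $1<r<\rho$. Then $D_t\ge r^t$ for all large $t$, for both operators, with or without elitism. If elitism or line recombination is used, then also $F_t\ge r^t$ for all large $t$.*
2. *Use line recombination without elitism. If $T<T^*$ and $r>\rho$, then $F_t=O(r^t)$. If $T>T^*$, then all fitness values converge to a common finite limit.*

**Proof:** *Part 1.* Lemma 6 gives $D_t\ge r_1^t$ eventually, for some $r_1\in(r,\rho)$. For line recombination we apply it to the fitness values.

With elitism, the best parent has fitness $F_t$, and some parent is at distance at least $D_t/2$ from it. By Lemma 2.2, the event $F_{t+1}\ge F_t+dD_t/4$ has conditional probability at least $N^{-2}(d/3)^n$. Almost surely it occurs in every late window $[t-\sqrt t,t)$. Since $F_t$ is nondecreasing, the claim follows.

For line recombination without elitism, let $n=1$ and let $m_t$ be the worst parent. An offspring is at least $m_t$ with probability at least $(1+d)/(1+2d)\ge5/6>T$. So the event $m_{t+1}<m_t$ has conditional probability at most $e^{-cN}$ for some $c>0$. Almost surely, for large $t$, it occurs at most $2e^{-cN}t$ times before generation $t$. For $s<t$ we always have $F_t-m_{s+1}\le(1+d)(F_t-m_s)$. Hence

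$$r_1^t\le D_t\le F_t-m_t\le(F_t-m_0)(1+d)^{2e^{-cN}t}.$$

This gives the claim for large $N$.

*Part 2.* Let $n=1$ and $T\le7/8$. Take $p$ and $\varphi$ from Theorem 1, and let $H_t$ be the upper moment $H_p$ of the empirical population. Let $\bar M=M(t)+S(t)$ be the mean of the parents. Prohibiting self-mating increases the probability of a pair by at most the factor $\mu/(\mu-1)$. Thus

$$E_t(Z-\bar M)_+^p\le\frac\mu{\mu-1}\,\varphi H_t.$$

All parents are at least $\bar M-S(t)/(1-T)$, and $S(t)^p\le H_t/T$. Hence $E_t|Z-\bar M|^p=O(H_t)$, uniformly in $N$. The offspring are independent with mean $\bar M$. The Marcinkiewicz–Zygmund inequality gives $E_t|M(t+1)-\bar M|^p=O(N^{-p/2}H_t)$. By Minkowski's inequality,

$$E_tH_{t+1}\le\big(\varphi+O(N^{-1/2})\big)H_t.$$

So for any $r>\varphi^{1/p}$ and large $N$, almost surely $H_t^{1/p}=O(r^t)$. All members of generation $t+1$ lie within $C_NH_t^{1/p}$ of $M(t)$, for a constant $C_N$. Summing over $t$ proves both statements. For $T>7/8$ the same argument works with the variance in place of $H_t$, with $p=2$ and $\varphi=7/(8T)$. ∎

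The last theorem concerns premature convergence on nonlinear functions. The required population size does not depend on the function.

**Theorem 5** *Let $T<T^*$ and use intermediate recombination, with or without elitism. There is $N_0(n,d,T)$ such that the following holds for all $N\ge N_0$ and every $f\in C^1(\mathbb R^n)$. With probability one, the population does not converge to a point at which all partial derivatives of $f$ are nonzero. In particular, for $n=1$ it can converge only to a stationary point.*

**Proof:** Fix $r\in(1,\rho)$ and take $\varepsilon$ and $N_0$ from Lemma 6. At a point with nonzero partial derivatives, rescale the variables so that the gradient is $(1,\dots,1)$. Then $f-\ell$ is $\varepsilon$-Lipschitz on a bounded open neighborhood $V$. Extend it to an $\varepsilon$-Lipschitz function $g$ on $\mathbb R^n$.

In any fixed generation the parents are almost surely distinct. From that generation on, and as long as the population stays in $V$, the run coincides with a run on $\ell+g$. By Lemma 6 it almost surely leaves $V$. Countably many such neighborhoods cover all points in question. A countable union over neighborhoods and starting generations completes the proof. ∎

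## 7 Conclusion

On a linear function, the selection limit of extended line recombination is decided by an upper moment of the fitness. For the BGA the critical moment has order about $3.48$. The operator reduces the variance, yet an infinite population climbs exponentially fast as soon as more than about $19.1\%$ of it is discarded. The same escape occurs for intermediate recombination in every dimension, and for the BGA without mutation at every sufficiently large population size.

Three points remain open. For intermediate recombination with $n\ge2$ and $d=1/4$, our bounds leave the window $T^*\le T\le7/8$ undecided, and they give only a lower bound on the rate. The upper bounds for finite populations assume that elitism is not used. Finally, $N_0$ comes from a compactness argument, so the theorems make no prediction for a given small population such as $N=20$.
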